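# Path Bias in Federated Targeted Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Institutions that estimate a common parameter without pooling records need a shared test that the computation has succeeded. In federated targeted maximum likelihood estimation (TMLE), that test is a small empirical mean of the efficient influence function. It examines the final density and ignores the route taken. We ask what the route contributes to the estimate. For a smooth $d$-dimensional target, we show that a targeting history acts, to leading order, through one $d\times d$ matrix formed from its quadratic variation and signed area. This matrix produces an explicit bias. The expansion holds simultaneously for all local histories, whatever their length or dependence on the data. For a scalar target with nonzero bias coefficient, a certified estimate is asymptotically linear if and only if its squared fluctuations sum to $o_{\mathbb P}(n^{-1/4})$. Mini-batch targeting can therefore pass the test and be inconsistent, even when started at the true density. For scalar targets and a fixed decreasing step schedule, the critical batch size is $n^{1/4}$. With constant steps it is $n^{(2d+1)/(2d+4)+o(1)}$ in every dimension, and the critical limit is a Gaussian plus a multiple of a squared exponential variable.

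## 1. Introduction

A consortium of hospitals can rarely inspect every step of a joint analysis. Gradients may be subsampled, rounded or perturbed, and the coordinating server may choose its own optimizer. The participants therefore rely on a check of the final result. TMLE offers a natural one. It updates an initial density through low-dimensional fluctuations until the efficient influence function (EIF) has a small empirical mean (van der Laan and Rubin, 2006).

Li, Wang and Gan (2026) federate this procedure. Their FedTMLE-G permits mini-batch gradient steps and stops at an EIF certificate. For a finite-precision implementation, they control statistical adaptivity by the description length $H_K$ of the accepted fluctuations. Inference follows if $H_K=o_{\mathbb P}(\sqrt n)$ and the *final* density satisfies two further error conditions. Those conditions involve the unknown distribution, and the quality of the initial fit does not establish them.

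We ask which feature of the accepted history the estimate actually depends on. Because the submodel is rebuilt after each update, a step forward and an equal step back do not restore the density. Later updates repair the error in the $d$ directions that the EIF monitors. The error in the other directions remains and accumulates.

Theorem 4.1 identifies this accumulated error and the resulting bias. It needs more smoothness than the description-length bound, but it restricts neither the number of updates nor their precision, and it assumes no convergence rate for the final density. It yields a criterion that every silo can compute. For scalar targets the criterion is necessary as well as sufficient (Corollary 4.1).

We then apply the expansion to mini-batch FedTMLE-G. With decreasing steps, the first noisy update can leave a bias that later updates do not remove (Theorem 4.3). With constant steps, the algorithm waits an exponential time for its certificate and the density drifts while it waits (Theorem 4.4). A stricter tolerance then makes the estimate worse. Section 5 shows that these effects occur for treatment-effect heterogeneity in a randomized trial, with the usual logistic update.

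## 2. Preliminaries

### 2.1 The estimating equation and its certificate

Let $O_1,\ldots,O_n$ be i.i.d. with density $p_0\in\mathcal M$, divided arbitrarily among silos. The target $\Psi:\mathcal M\to\mathbb R^d$ has fixed dimension and EIF $D(p)$. Write $P_n$ and $P_0$ for empirical and population means, and put $R_2(p)=\Psi(p)-\Psi(p_0)+P_0D(p)$. Then

$$
\Psi(p)-\Psi(p_0)-P_nD(p_0)=-P_nD(p)+(P_n-P_0)\{D(p)-D(p_0)\}+R_2(p).\tag{1}
$$

The loss $L$ has population risk minimized at $p_0$. A fluctuation $p(\epsilon)$, $\epsilon\in\mathbb R^d$, satisfies $p(0)=p$ and $\nabla_\epsilon L(p(\epsilon))|_{\epsilon=0}=D(p)$. A *history* $(\epsilon^0,\ldots,\epsilon^{K-1})$ generates $p^{k+1}=p^k(\epsilon^k)$ from the initial fit $p^0$, with residuals $r^k=\|P_nD(p^k)\|$. It is *certified* if

$$
r^K\le\delta_n:=(a_n\sqrt n)^{-1},\qquad a_n\to\infty,\quad a_n=n^{o(1)}.
$$

We call $\Psi(p^K)$ *asymptotically linear* if the left side of (1) at $p^K$ is $o_{\mathbb P}(n^{-1/2})$.

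### 2.2 The geometry of a targeting history

The partial sums $S^k=\sum_{j<k}\epsilon^j$ trace a polygonal path in $\mathbb R^d$. Write $\|w\wedge\epsilon\|$ for the area of the parallelogram spanned by two vectors.

**Definition 2.1 (Path summaries).** The radius and quadratic variation of a history are $\sigma_K=\max_{k\le K}\|S^k\|$ and $Q_K=\sum_{k<K}\|\epsilon^k\|^2$. Its path matrix and gauge are

$$
\Lambda_K=\frac12\sum_{k<K}\bigl(\epsilon^k\epsilon^{k\top}+\epsilon^kS^{k\top}-S^k\epsilon^{k\top}\bigr),
$$

$$
\Gamma_K=Q_K+\min_{\substack{w^0=0\\ w^1,\ldots,w^K\in\mathbb R^d}}\ \sum_{k<K}\bigl\{\|w^k\wedge\epsilon^k\|+\|w^k+\epsilon^k-w^{k+1}\|\bigr\}.\tag{2}
$$

The symmetric part of $\Lambda_K$ is half the quadratic covariation. Its antisymmetric part records signed areas. The minimum in (2) charges for the length of a reference path $S^k-w^k$ and for the area swept about it. Taking $w^k=S^k$ gives

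$$
\Gamma_K\le\Bigl(\sum_{k<K}\|\epsilon^k\|\Bigr)^2,\qquad\text{and}\qquad \Gamma_K=Q_K=2\Lambda_K\ \text{ if }d=1.\tag{3}
$$

## 3. Algorithms

Our main expansion applies to any rule for choosing the history. The batch-size results concern the following case of FedTMLE-G (Li, Wang and Gan, 2026, Algorithm 2), run without an iteration cap.

**Algorithm 1** (Mini-batch FedTMLE-G)

**Input:** $p^0$, $\delta_n$, batch size $B$, inner length $T$, step sizes $\eta_k>0$. For $k=0,1,\ldots$:

1. Aggregate the local EIF sums. If $r^k\le\delta_n$, set $K=k$ and return $\Psi(p^K)$.
2. Set $\epsilon^{k,0}=0$. For $t=0,\ldots,T-1$, draw a fresh pooled batch $\mathcal B$ of $B$ indices, uniformly with replacement, and aggregate
$$\epsilon^{k,t+1}=\epsilon^{k,t}-\frac{\eta_k}{B}\sum_{i\in\mathcal B}\nabla_\epsilon L\bigl(p^k(\epsilon^{k,t})\bigr)(O_i).$$
3. Accept $\epsilon^k=\epsilon^{k,T}$ and set $p^{k+1}=p^k(\epsilon^k)$.

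We put $K=\infty$ if the algorithm never stops or takes an inadmissible step.

**Auditing the history.** Every silo knows the accepted fluctuations, and (2) is a convex minimization. The summaries in Definition 2.1 therefore require no additional communication.

## 4. Theoretical Properties and Scope

Section 4.2 treats arbitrary histories, and Section 4.3 treats those produced by Algorithm 1. The proofs are deferred to Section S.2.

### 4.1 Assumptions and the drift map

We index densities by a state $\theta$ in a Banach space, with $\theta=0$ at the truth, and write $L(\theta)$, $D(\theta)$, $\Psi(\theta)$ and $R_2(\theta)$. A typical state is the error in a log density or a logit, with the uniform norm. Primes denote Fréchet derivatives. An omitted argument means evaluation at the origin.

**Assumption 4.1 (Smooth targeting).** The fluctuation sends $\theta$ to $F(\theta,\epsilon)$, where $F(\theta,0)=\theta$. The maps $F$, $\Psi$ and $\theta\mapsto L(\theta)-L(0)$ are $C^\infty$ near the origin, the last with values in the bounded measurable functions under the uniform norm. Moreover, $R_2(\theta)=O(\|\theta\|^2)$, and the matrices
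$$
J=\nabla^2_\epsilon P_0L(F(0,\epsilon))|_{\epsilon=0},\qquad \Sigma=P_0\{D(0)D(0)^\top\}
$$
are positive definite.

**Assumption 4.2 (Initialization).** The initial state $\theta^0$ is deterministic, as it is after conditioning on an independent pilot sample. In asymptotic statements, $\|\theta^0\|=o(n^{-1/4})$.

Both assumptions hold throughout. Let $X(\theta)=\partial_\epsilon F(\theta,0)$, with columns $X_i(\theta)$, and let $F_{ij}=\partial_{\epsilon_i}\partial_{\epsilon_j}F(0,0)$. The map $\Pi u=u+XJ^{-1}\Psi'u$ projects onto the nuisance directions $\ker\Psi'$. For a $d\times d$ matrix $\Lambda$, define the *drift* and the *path bias* by

$$
\mathcal C(\Lambda)=\Pi\sum_{i,j}\Lambda_{ij}(F_{ij}-X_j'X_i),\qquad b(\Lambda)=\tfrac12R_2''[\mathcal C(\Lambda),\mathcal C(\Lambda)]\in\mathbb R^d.
$$

The drift is linear in $\Lambda$ and the bias is quadratic.

### 4.2 Statistical accuracy along an arbitrary history

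**Theorem 4.1 (Path expansion).** There are constants $c_0,C>0$ with the following property. Let $\xi\in(0,1)$ and suppose that
$$
e:=\|\theta^0\|+\sqrt{\log(2/\xi)/n}\le c_0.
$$
With probability at least $1-\xi$, simultaneously for all $K$ and all histories with $\sigma_K+\Gamma_K\le c_0$,

$$
\bigl\|\Psi(p^K)-\Psi(p_0)-P_nD(p_0)-b(\Lambda_K)\bigr\|\le C\bigl\{r^K+e^2+e\Gamma_K+(\sigma_K+\Gamma_K)\Gamma_K^2\bigr\}.\tag{4}
$$

We call such histories *local*. The event does not depend on how a history is selected. It covers rounded gradients, averaged local fits, injected noise, and a server that knows the whole sample.

**Corollary 4.1 (When a certificate supports inference).** Take $c_0$ sufficiently small, and consider histories that are local and certified with probability tending to one.

1. If $\Gamma_K=o_{\mathbb P}(n^{-1/4})$, the estimate is asymptotically linear. In particular, total length $\sum_k\|\epsilon^k\|=o_{\mathbb P}(n^{-1/8})$ suffices.
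2. If $d=1$ and $b(1)\ne0$, the estimate is asymptotically linear **if and only if** $Q_K=o_{\mathbb P}(n^{-1/4})$.
3. For every $\Lambda$ with $\Lambda+\Lambda^\top\succeq0$, there are such histories with $O(\log n)$ updates and total length $O(n^{-1/8})$ for which
$$\sqrt n\{\Psi(p^K)-\Psi(p_0)\}\rightsquigarrow\mathcal N_d(b(\Lambda),\Sigma).$$

Quadratic variation never decreases. In the setting of part 2, once a history has exceeded its budget, no local continuation restores valid inference. Only accepted updates count, so noisy inner iterates are harmless if the accepted fit is accurate.

The two parts of $\Lambda_K$ respond differently to the choice of fluctuation. The midpoint rule $F(\theta,\epsilon)=\theta+X(\theta+X(\theta)\epsilon/2)\epsilon$ has $F_{ij}=(X_j'X_i+X_i'X_j)/2$, so its drift vanishes on symmetric matrices. On antisymmetric matrices, $F_{ij}$ cancels and only the Lie brackets of the $X_i$ remain. No change of curvature in the fluctuation removes the effect of area.

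For the most common fluctuations, the symmetric drift has a statistical meaning. Let $I(u,v)=P_0\{(L'u)(L'v)\}$.

**Lemma 4.2 (Descent of the variance).** Suppose that $L=-\log p$, that $F(\theta,\epsilon)=\theta+X(\theta)\epsilon$, and that $P_0\{L''[u,v]\,L'w\}=0$ for all $u,v,w$. For symmetric $\Lambda$, put $V_\Lambda(\theta)=P_0\{D(\theta)^\top\Lambda D(\theta)\}$. Then
$$
V_\Lambda'u=-2I(\mathcal C(\Lambda),u),\qquad u\in\ker\Psi'.
$$

The hypotheses hold for exponential tilting, where $L''[u,v]$ is constant, and for logistic regression updates, where it does not involve the outcome. The drift is then the direction of steepest descent, among nuisance directions, of the variance that the Wald interval estimates. The standard error gives no warning of the bias.

### 4.3 Critical batch sizes for FedTMLE-G

Decreasing step sizes are the usual remedy for gradient noise. They drive the residual to zero, but they leave the early quadratic variation in place.

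**Theorem 4.3 (Decreasing steps).** Let $d=1$, $b(1)\ne0$, and fix $T$. There is $\gamma_0>0$ such that the following holds for every schedule, not depending on $n$, with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2\le\gamma_0$. The output of Algorithm 1 is asymptotically linear if and only if $B/n^{1/4}\to\infty$. If $B$ is bounded, then with probability bounded away from zero the algorithm stops with an error bounded away from zero.

With constant steps, the stopping time determines the bias. Let $\eta_k=\eta\in(0,2/\|J\|_{\rm op})$ and let $\omega_d$ be the volume of the unit ball. Define

$$
\mathsf A=I_d-\eta J,\qquad \Omega=\eta^2\sum_{t\ge0}\mathsf A^t\Sigma\mathsf A^t,\qquad \lambda_n=\frac{(2\pi)^{d/2}\det J\,\sqrt{\det\Omega}}{\omega_d\,\delta_n^d\,B^{(d+2)/2}}.
$$

**Assumption 4.3 (Constant-step regime).** The inner length satisfies $T\le n$ and $T\to T_*\in\{1,2,\ldots,\infty\}$. For some $\gamma>0$, $B\le n^{1-\gamma}$. If $d=1$, then also $B\ge n^{2/5+\gamma}$ and $\limsup_{|t|\to\infty}|P_0\exp\{itD(p_0)\}|<1$.

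The extra conditions for $d=1$ exclude lattice effects, because the tolerance can then be finer than $1/B$. Put $\Lambda_*=\Omega(I_d-\mathsf A^{T_*})$, with $\mathsf A^\infty=0$, and $b_*=b(\Lambda_*)$.

**Theorem 4.4 (Constant steps).** Suppose Assumption 4.3 holds and $\lambda_n\to0$. Then
$$
\Bigl(\sqrt n\,P_nD(p_0),\ \frac{K}{B\lambda_n}\Bigr)\rightsquigarrow(Z,E),
$$
where $Z\sim\mathcal N_d(0,\Sigma)$ and $E$ is an independent standard exponential variable. Moreover,

$$
\Psi(p^K)-\Psi(p_0)=P_nD(p_0)+(K/B)^2\,b_*+o_{\mathbb P}(n^{-1/2}+\lambda_n^2).\tag{5}
$$

**Corollary 4.2 (Phase transition).** Suppose Assumption 4.3 holds and $b_*\ne0$. In parts 1–3, let $\lambda_n\to0$.

1. The output is asymptotically linear if and only if $n^{1/4}\lambda_n\to0$, that is,
$$B\big/\bigl\{a_n^{2d/(d+2)}\,n^{(2d+1)/(2d+4)}\bigr\}\to\infty.$$
2. If $n^{1/4}\lambda_n\to\ell<\infty$, then $\sqrt n\{\Psi(p^K)-\Psi(p_0)\}\rightsquigarrow Z+\ell^2E^2b_*$.
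3. If $n^{1/4}\lambda_n\to\infty$, then $\lambda_n^{-2}\{\Psi(p^K)-\Psi(p_0)\}\rightsquigarrow E^2b_*$.
4. If $d\ge2$ and $\lambda_n$ tends to a sufficiently small positive constant, then with probability bounded away from zero the algorithm stops with an error bounded away from zero.

The bias scales as $\delta_n^{-2d}$, so halving the tolerance multiplies it by $4^d$. More inner steps change $b_*$ but not the exponent. All these conclusions allow $p^0=p_0$.

The threshold does not match the description-length scale. At the critical batch size, the run accepts $n^{3d/(4d+8)+o(1)}$ updates. For $d\le3$, inference thus fails with far fewer than $\sqrt n$ updates. For $d\ge5$, slightly larger batches give valid inference with far more than $\sqrt n$ updates, which the condition $H_K=o_{\mathbb P}(\sqrt n)$ excludes. There is no conflict with Li, Wang and Gan (2026), whose inference result assumes that the terminal remainder is negligible.

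## 5. Examples

We evaluate the path bias analytically for two kinds of target.

**Treatment-effect heterogeneity.** Let $O=(W,A,Y)$ come from a trial with binary outcome, known covariate law, and treatment assigned by a fair coin. Let $\mu_\theta(a,w)$ be the outcome regression, with $\operatorname{logit}\mu_\theta=\operatorname{logit}\mu_0+\theta$ for bounded $\theta$, and put $\tau_\theta=\mu_\theta(1,\cdot)-\mu_\theta(0,\cdot)$. For fixed bounded functions $f_2,\ldots,f_d$ of $W$, take
$$
\Psi(\theta)=\bigl(P_0\tau_\theta^2,\ P_0f_2\tau_\theta,\ \ldots,\ P_0f_d\tau_\theta\bigr).
$$
When $f_2=1$, the first two coordinates determine the mean and variance of the conditional treatment effect (Levy et al., 2021).

Set $f_1=2\tau_\theta$ and $h=2(2A-1)$. The EIF is $D_j=f_jh(Y-\mu_\theta)$, and the usual logistic update is $F(\theta,\epsilon)=\theta-h\sum_j\epsilon_jf_j$. Direct calculation gives $R_2(\theta)=(-P_0(\tau_\theta-\tau_0)^2,0,\ldots,0)$.

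Let $v=2\sum_a\mu_0(a,W)\{1-\mu_0(a,W)\}$. Then $J=\Sigma=P_0(vff^\top)$, and the derivative of $\tau_\theta$ in a direction $\phi(W)h$ is $v\phi$. Hence $X_1'X_i=2vf_ih$, while $X_j'=0$ for $j\ge2$. Also $\Pi(\phi h)=\phi^\perp h$, where $\phi^\perp$ is the residual from $v$-weighted least squares on $f_1,\ldots,f_d$. The first coordinate of the bias is therefore

$$
b_1(\Lambda)=-4P_0\Bigl[v^2\Bigl\{\Bigl(v\sum_i\Lambda_{i1}f_i\Bigr)^{\!\perp}\Bigr\}^2\Bigr].
$$

Suppose the $2d$ functions $f_i$ and $vf_i$ are linearly independent. Then Assumption 4.1 holds, and $b_1(\Lambda)<0$ whenever the first column of $\Lambda$ is nonzero. This covers $\Lambda=1$ when $d=1$, the invertible matrix $\Lambda_*$, and pure area in the first two coordinates. In each case targeting understates heterogeneity.

For an instance in every dimension, take $W$ uniform on $[0,1]$, $\mu_0(0,w)=1/2$, $\tau_0(w)=\exp(w)/8$ and $f_j(w)=w^{j-2}$. Then $v=1-2\tau_0^2$, which gives the independence. The law of $D_1$ has an absolutely continuous component, so the characteristic-function condition in Assumption 4.3 holds.

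**Targets without a nuisance in the estimating function.** Suppose $D(\theta)=U(\theta)m(\cdot,\Psi(\theta))$ for a smooth matrix $U$ and a smooth estimating function $m$ that is centered at the truth. If $\Psi'u=0$, then $\Psi(tu)-\Psi(0)=O(t^2)$ and
$$
R_2(tu)=\{I_d+U(tu)\,\partial_\psi P_0m\}\{\Psi(tu)-\Psi(0)\}+O(t^4).
$$
The first factor vanishes at $t=0$, because $R_2'=0$ and $\Psi'$ is onto. Hence $b\equiv0$. The transport benchmark of Li, Wang and Gan (2026) has an EIF of this form, so it would not reveal path bias.

## 6. Conclusion

An EIF certificate controls $d$ directions of the fitted density. To leading order, targeting moves the remaining directions through the quadratic variation and signed area of the accepted history. This gives silos a second check, computable from information they already hold, and it determines sharp batch sizes for stochastic targeting.

The analysis is local and uses an independent initial fit that is accurate in the state norm. It does not describe constant-step runs that drift far from the truth before stopping, or scalar constant-step runs with $B\le n^{2/5}$. When $b$ vanishes, the sufficient conditions remain valid but may not be necessary.

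---

# Supplement to "Path Bias in Federated Targeted Maximum Likelihood Estimation"

## S.1 Related work

The closest result is the history bound of Li, Wang and Gan (2026, Theorem 4.2 and Corollary 4.1). It allows same-sample initialization and needs less smoothness than ours. It grows with the number of accepted updates and leaves $R_2(p^K)$ unevaluated. Cross-validated TMLE (Zheng and van der Laan, 2011) also retains conditions on the updated fit. Li and Gan (2025) study convergence and trajectory dependence of exact targeting. To our knowledge, neither a necessary and sufficient condition on the history nor a critical batch size has been given before.

Universal least favorable submodels (van der Laan and Gruber, 2016) avoid the detours of iterative targeting by following a flow. Liu, Lopatto and Malenica (2026) analyze that construction for weighted treatment effects. Our symmetric drift measures the second-order departure of a fluctuation from this flow. The variance in Lemma 4.2 is the kind of criterion that Rubin and van der Laan (2008) minimize deliberately.

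The flow coordinates in our proof adapt the transformation of Doss (1977) and Sussmann (1978). That second-level iterated sums govern a controlled recursion is a principle of rough path theory (Lyons, 1998; Davie, 2008). The statistical problem requires more, because the empirical process must be controlled to the square of the drift, uniformly over histories.

Slow drift of stochastic gradient descent along a manifold of solutions is studied by Blanc et al. (2020) and by Li, Wang and Arora (2022), the latter building on Katzenberger (1991). Here the drift comes from rebuilding the submodel, and its duration is a rare hitting time. For that time we use the Fourier method of Stone (1965) and conditional hazards as in Freedman (1974).

## S.2 Proofs of all results

Constants never depend on $n$, $B$, $K$ or the history. We use finitely many derivatives, and by continuity they are bounded on a ball about the origin. Since $D_i(\theta)=L'(\theta)X_i(\theta)$, the EIF is smooth and bounded there. Since $P_0L'=0$, both $J_{ij}$ and $P_0D_i'X_j$ equal $P_0L''[X_i,X_j]$. Together with $R_2'=0$, this gives

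$$
P_0D'=-\Psi',\qquad \Psi'X=-J,\qquad \Pi X=0.\tag{S.1}
$$

Write $\mathcal C_0(\Lambda)=\sum_{i,j}\Lambda_{ij}(F_{ij}-X_j'X_i)$, so that $\mathcal C=\Pi\mathcal C_0$.

### S.2.1 Proof of Theorem 4.1

*Flow coordinates.* Fix a local history and write $\sigma=\sigma_K$ and $\Gamma=\Gamma_K$. Take a minimizer $(w^k)$ in (2) and put $z^k=w^k+\epsilon^k-w^{k+1}$. Append a dummy step with $\epsilon^K=0$ and $w^{K+1}=0$. Then $z^K=w^K$ and $\sum_{k\le K}z^k=S^K$.

Because $S^k-w^k=\sum_{j<k}z^j$, the triples $u^k=(w^k,\epsilon^k,z^k)$ are $O(\sigma+\Gamma)$. For the same reason, $\Gamma_+:=\Gamma+\|w^K\|$ satisfies
$$
\|S^K\|\le\Gamma_+\le\|S^K\|+2\Gamma.
$$

Let $\Phi(y,w)$ be the time-one solution of $\dot\theta=X(\theta)w$ started at $y$. It is smooth near the origin. Set $y^k=\Phi(\theta^k,-w^k)$. Then $y^0=\theta^0$, $y^{K+1}=\theta^K$, and $y^{k+1}=y^k+U(y^k,u^k)$, where
$$
U(y,w,\epsilon,z)=\Phi\bigl(F(\Phi(y,w),\epsilon),\,z-w-\epsilon\bigr)-y.
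$$
The flow property and $F(\theta,tw)=\Phi(\theta,tw)+O(t^2)$ give
$$
U(y,w,0,0)=0,\qquad \partial_\epsilon U(y,0,0,0)=0,\qquad \partial_\epsilon U(y,w,0,0)\,w=0.
$$

Let $\epsilon_\perp$ be the component of $\epsilon$ orthogonal to $w$. Expand $U$ with integral remainders, first in $z$ and then in $\epsilon$. By the third identity, the term linear in $\epsilon$ is $\partial_\epsilon U(y,w,0,0)\epsilon_\perp$. Expand this term in $w$, using the second identity. The result is

$$
U(y,u)=\mathcal Z(y,u)\,a,\qquad a=(z,\ \epsilon\otimes\epsilon,\ w\otimes\epsilon_\perp),
$$

where $\mathcal Z$ is a smooth family of linear maps. Since $\|w\|\|\epsilon_\perp\|=\|w\wedge\epsilon\|$, we have $\sum_{k\le K}\|a^k\|\le\Gamma_+\le2c_0$. For small $c_0$, induction shows that all $y^k$ and $\theta^k=\Phi(y^k,w^k)$ stay in the working ball, with

$$
\max_k\|y^k-\theta^0\|\le C\Gamma_+,\qquad \|\theta^K\|\le C(e+\Gamma_+).\tag{S.2}
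$$

*The leading displacement.* Put $\mathsf N[u,v]=\sum_{i,j}u_iv_jX_j'X_i$. To second order, $\Phi(y,w)=y+X(y)w+\frac12\mathsf N[w,w]$. The quadratic part of $U(0,w,\epsilon,0)$ is therefore
$$
\tfrac12\mathsf N[w,w]+\mathsf N[w,\epsilon]+\tfrac12\sum_{i,j}F_{ij}\epsilon_i\epsilon_j-\tfrac12\mathsf N[w+\epsilon,w+\epsilon].
$$
Consequently,
$$
\mathcal Z(0,0)a=Xz+\tfrac12\mathcal C_0(\epsilon\epsilon^\top+\epsilon w^\top-w\epsilon^\top).
$$
Summation by parts gives $\sum_{k<K}\epsilon^k(S^k-w^k)^\top=\sum_{j<K}(S^K-S^{j+1})z^{j\top}$. Thus, for any sequence $(w^k)$ with $w^0=0$,

$$
\Lambda_K=\frac12\sum_{k<K}\bigl(\epsilon^k\epsilon^{k\top}+\epsilon^kw^{k\top}-w^k\epsilon^{k\top}\bigr)+O\Bigl(\sigma\sum_{k<K}\|z^k\|\Bigr).\tag{S.3}
$$

In particular, $\Lambda_K=O(\Gamma)$. Since $\mathcal Z(y^k,u^k)-\mathcal Z(0,0)=O(e+\sigma+\Gamma)$, summing the increments yields

$$
\theta^K=\theta^0+XS^K+\mathcal C_0(\Lambda_K)+O\{(e+\sigma+\Gamma)\Gamma_+\}.\tag{S.4}
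$$

*The empirical process.* For any smooth map $f$,
$$
f(y+U(y,u))-f(y)=\Bigl\{\int_0^1f'(y+tU(y,u))\,dt\ \mathcal Z(y,u)\Bigr\}a,
$$
and the factor in braces is smooth in $(y,u)$. Call it $f_1(y,u)$ when $f=D$, and $f_2(y,u,\tilde u)$ when $f=f_1(\cdot,\tilde u)$. Telescoping twice and using (S.2) gives, in the uniform norm,

$$
D(\theta^K)-D(\theta^0)=\sum_kf_1(\theta^0,u^k)a^k+\sum_{j<k}f_2(\theta^0,u^j,u^k)[a^j,a^k]+O(\Gamma_+^3).
$$

The coordinates of $f_1(\theta^0,u)$ and $f_2(\theta^0,u,\tilde u)$ form a deterministic bounded class, uniformly Lipschitz in a bounded parameter of dimension at most $6d$. Such a class has $\mathbb E\sup_f|(P_n-P_0)f|\le Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.14.2). By the bounded-difference inequality, the supremum is at most $Ce$ with probability at least $1-\xi/2$.

Hoeffding's inequality gives $\|P_nD(0)\|\le Ce$ and $\|(P_n-P_0)\{D(\theta^0)-D(0)\}\|\le Ce^2$, jointly with probability at least $1-\xi/2$. Neither event involves the history. On their intersection,

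$$
\|(P_n-P_0)\{D(\theta^K)-D(0)\}\|\le C(e^2+e\Gamma_++\Gamma_+^3).\tag{S.5}
$$

*The residual.* By (S.1), $\Psi'\theta^K=-P_0D(\theta^K)+O(\|\theta^K\|^2)$. Hence (S.2) and (S.5) imply
$$
\|\Psi'\theta^K\|\le r^K+C(e+\Gamma_+^2).
$$
Applying $\Psi'$ to (S.4) now gives $\|S^K\|\le C(r^K+e+\Gamma)+Cc_0\Gamma_+$. For small $c_0$ the last term can be absorbed, so

$$
\|S^K\|\le\Gamma_+\le C(r^K+e+\Gamma).\tag{S.6}
$$

Use (S.4) and $\Pi X=0$ in the identity $\theta^K=\Pi\theta^K-XJ^{-1}\Psi'\theta^K$. This gives
$$
\theta^K=\mathcal C(\Lambda_K)+O\{r^K+e+(\sigma+\Gamma)\Gamma\}.
$$
Finally, $R_2(\theta)=\frac12R_2''[\theta,\theta]+O(\|\theta\|^3)$, $\mathcal C(\Lambda_K)=O(\Gamma)$, and $r^K$ is bounded. So $R_2(\theta^K)-b(\Lambda_K)$ is bounded by the right side of (4). By (S.6), so is (S.5). Substitution in (1) completes the proof. ∎

### S.2.2 Proof of Corollary 4.1

From now on take $\xi=1/n$, so that $e=o(n^{-1/4})$. Define
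$$
g(\theta)=P_nD(\theta),\qquad G(\theta,\epsilon)=\nabla_\epsilon L(F(\theta,\epsilon)),\qquad J_n(\theta,\epsilon)=\partial_\epsilon g(F(\theta,\epsilon)).
$$
Let $\mathcal E_n$ be the set of samples on which the bounds of Section S.2.1 hold, $\delta_n<r^0\le Ce$, and

$$
J_n(\theta,\epsilon)-J,\quad \partial_\epsilon P_nG(\theta,\epsilon)-J,\quad \operatorname{Cov}_{P_n}G(\theta,\epsilon)-\Sigma\quad\text{are }O(e+\|\theta\|+\|\epsilon\|).\tag{S.7}
$$

Hoeffding's inequality at the origin and smoothness give (S.7) with probability tending to one. The Berry–Esseen bound for one coordinate gives $\mathbb P(r^0\le\delta_n)\le C(a_n^{-1}+n^{-1/2})$. Thus $\mathbb P(\mathcal E_n)\to1$.

Part 1 follows from (3), (4) and $b(\Lambda_K)=O(\Gamma_K^2)$.

For part 2, note that $b(\Lambda_K)=b(1)Q_K^2/4$ and $eQ_K\le c_0Q_K^2+e^2/c_0$. For small $c_0$, every certified local history therefore satisfies, on $\mathcal E_n$,

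$$
|\Psi(p^K)-\Psi(p_0)-P_nD(p_0)|\ge|b(1)|Q_K^2/8-o(n^{-1/2}).\tag{S.8}
$$

This proves necessity, and part 1 gives sufficiency.

For part 3, path matrices add when closed loops are concatenated. The loop $(v,-v)$ has matrix $vv^\top$, so at most $d$ such loops produce the symmetric part of $\Lambda$. A regular polygon in a coordinate plane, with suitable area and orientation, produces any prescribed antisymmetric entry. With $\lceil\log n\rceil$ sides, its quadratic variation is $o(1)$.

Concatenate these loops and scale them by $n^{-1/8}$. The path matrix is then $n^{-1/4}\{\Lambda+o(1)\}$. By (3) and (S.2), the resulting state and residual are $O(n^{-1/4})$ on $\mathcal E_n$.

Append full-batch steps $\epsilon=-g(\theta)/\|J\|_{\rm op}$. By (S.7), each step contracts the residual by a fixed factor while the state is near zero. These steps have total length $O(n^{-1/4})$, so the state does stay near zero. They reach $\delta_n$ after $O(\log n)$ updates and change the path matrix by $O(n^{-1/2})$. The claim follows from (4) and the central limit theorem. ∎

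### S.2.3 Proof of Lemma 4.2

Let $I_\theta$ be the Fisher form at $\theta$. The defining property of the EIF is $\Psi_j'(\theta)u=-I_\theta(X_j(\theta),u)$. By the orthogonality hypothesis, the derivative of $I_\theta(u,w)$ at zero in direction $v$ is $-P_0\{(L'u)(L'v)(L'w)\}$. Hence
$$
\Psi_j''[u,v]=-I(X_j'v,u)+P_0\{D_j\,(L'u)(L'v)\},
$$
so $I(X_j'v,u)$ is symmetric in $u$ and $v$. Since $D_j'u=L''[u,X_j]+L'X_j'u$ and $F_{ij}=0$, the same hypothesis gives
$$
V_\Lambda'u=2\sum_{i,j}\Lambda_{ij}I(X_i,X_j'u)=2\sum_{i,j}\Lambda_{ij}I(X_j'X_i,u)=-2I(\mathcal C_0(\Lambda),u).
$$
If $\Psi'u=0$, then $u$ is $I$-orthogonal to every $X_j$, and $\mathcal C_0$ may be replaced by $\mathcal C$. ∎

### S.2.4 Proof of Theorem 4.3

Condition on a sample in $\mathcal E_n$. Put $\gamma=\sum_k\eta_k^2$, $g_k=g(\theta^k)$ and $V_k=g_k^2+Q_k$. Let $\nu$ be the first $k$ with $V_k>c_1^2$, for a small constant $c_1$.

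Bounded gradients give $|\epsilon^k|\le C\sqrt\gamma$. If the first $k<\nu$ updates form a local history, then (S.2) and (S.6) give $|S^k|+\|\theta^k\|\le C(c_1+e)$. For small $c_1$ and $\gamma_0$, induction shows that the history is local up to time $\nu$. By (S.7), also $J_n(\theta^k,0)\ge J/2$ for $k<\nu$.

Let $\mathbb E_k$ denote expectation given the first $k$ outer iterations. For $k<\nu\wedge K$, induction over the $T$ inner steps gives
$$
\mathbb E_k(\epsilon^k)^2\le C\eta_k^2(g_k^2+B^{-1}),\qquad \mathbb E_k\epsilon^k=-T\eta_kg_k+O\{\eta_k^2(|g_k|+B^{-1/2})\}.
$$
Also $g_{k+1}=g_k+J_n(\theta^k,0)\epsilon^k+O((\epsilon^k)^2)$. For small $\gamma_0$, it follows that
$$
\mathbb E_kV_{k+1}\le V_k-\tfrac12J\eta_kg_k^2+C\eta_k^2/B.
$$

Thus $\sum_{k<\nu\wedge K}\eta_kg_k^2$ has finite expectation. Its terms exceed $\eta_k\delta_n^2$ and $\sum_k\eta_k=\infty$, so $\nu\wedge K<\infty$ almost surely. Moreover, $V_{k\wedge\nu\wedge K}+CB^{-1}\sum_{j\ge k}\eta_j^2$ is a nonnegative supermartingale, whence

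$$
\mathbb P\Bigl(\max_{k\le\nu\wedge K}V_k>t\Bigr)\le C(e^2+\gamma/B)/t.\tag{S.9}
$$

If $B/n^{1/4}\to\infty$, then $K<\nu$ with probability tending to one and $Q_K=o_{\mathbb P}(n^{-1/4})$. Corollary 4.1 gives asymptotic linearity.

For the converse, $K\ge1$ on $\mathcal E_n$, so $Q_K\ge(\epsilon^0)^2$. Given all but its last batch, $\epsilon^0=\eta_0B^{-1/2}(x+\zeta)$, where $x$ is fixed, $\mathbb E\zeta=0$, $\mathbb E\zeta^2\ge\Sigma/2$ and $\mathbb E\zeta^4\le C$. The Paley–Zygmund inequality gives
$$
\mathbb P\{(\epsilon^0)^2\ge\Sigma\eta_0^2/(4B)\}\ge c_2>0,
$$
with $c_2$ independent of $B$ and of the schedule.

Reduce $\gamma_0$ so that (S.9) at $t=c_1^2$ is eventually below $c_2/2$. With probability at least $c_2/2$, the algorithm then stops at a local history for which the right side of (S.8) is at least $cB^{-2}-o(n^{-1/2})$, with $c>0$ fixed. This excludes asymptotic linearity along any subsequence with $B=O(n^{1/4})$. It also proves the claim for bounded $B$. ∎

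### S.2.5 Proof of Theorem 4.4

Let $\varphi_\Omega$ denote the $\mathcal N_d(0,\Omega)$ density. Put $s=B^{-1/2}$, $\rho=\delta_n/s$ and $N=B\lambda_n$, so that
$$
N^{-1}=\omega_d\rho^d\varphi_\Omega(0)/\det J.
$$
The hypotheses give $\rho\to0$ and, eventually, $B\ge n^{1/3}$ and $n^c\le N\le n$ for some $c>0$. If $d\ge2$, then $(B\delta_n)^d\asymp B^{d/2-1}/\lambda_n\to\infty$.

Choose $\alpha=\alpha_n\to0$ with $\lambda_n+n^{-1/4}+s\log n=o(\alpha)$. If $d=1$, the bound $B\ge n^{2/5+\gamma}$ lets us also require $\alpha=o(B\delta_n)$.

Condition on a sample in $\mathcal E_n$. For $d=1$, require in addition that
$$
\sup_{|t|\le n}|(P_n-P_0)\exp\{itD(0)\}|\le n^{-1/4}.
$$
This has probability tending to one, by Hoeffding's inequality on a grid. All estimates below are uniform over these samples.

Fix $t_0>0$ and run $\lfloor t_0N\rfloor$ outer iterations, ignoring the stopping rule. Index inner steps by $j=kT+t$, and let $\mathbb B_j$ be the empirical measure of batch $j$. Set
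$$
\zeta_j=\sqrt B(\mathbb B_j-P_n)G(\theta^k,\epsilon^{k,t}),\qquad \bar\zeta_j=\sqrt B(\mathbb B_j-P_n)D(0).
$$
Kill the run as soon as $\|\theta^k\|>\alpha$ or $\|\zeta_j\|>\log n$. Moments of its iterates are taken on the event that it is still alive.

*Linear comparison.* Put $x^k=J_n(\theta^k,0)^{-1}g(\theta^k)$ and $x^{k,t}=x^k+\epsilon^{k,t}$. While these vectors have norm at most $\alpha$, (S.7) and Taylor's formula give

$$
\begin{aligned}
x^{k,t+1}&=\mathsf Ax^{k,t}-\eta s\zeta_j+O(\alpha)(\|x^k\|+\|x^{k,t}\|),\\
x^{k+1}&=x^{k,T}+O(m_k^2),\qquad m_k:=\|x^k\|+\|x^{k,T}\|.
\end{aligned}\tag{S.10}
$$

Since $\|\mathsf A\|_{\rm op}<1$, iteration gives a fixed $q<1$ such that $\|x^{k,t}\|$, for $t\ge1$, and $\|x^{k+1}\|$ are at most $q\|x^k\|+Cs\log n$. Hence $\|x^{k,t}\|\le C(q^ke+s\log n)=o(\alpha)$, and (S.10) holds until the run is killed. The same iteration in $L^2$ gives $\|x^{k,t}\|_{L^2}\le C(q^ke+s)$.

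Define $\bar x_0=0$ and $\bar x_{j+1}=\mathsf A\bar x_j-\eta\bar\zeta_j$. We have $\|\zeta_j-\bar\zeta_j\|_{L^2}\le C\alpha$. The difference $x^{k,t}-s\bar x_j$ thus obeys a contracting recursion with forcing of $L^2$ norm $O\{\alpha(q^ke+s)\}$. After enlarging $q<1$,

$$
\|x^{k,t}-s\bar x_{kT+t}\|_{L^2}\le C(\alpha s+q^ke),\qquad 0\le t\le T.\tag{S.11}
$$

*Localization.* Use $w^0=0$ and $w^k=x^k$ for $k\ge1$ in (2). By (S.10), the corrections are $z^0=O(e+m_0^2)$ and $z^k=O(m_k^2)$ for $k\ge1$. Uniformly over completed iterations,
$$
\Gamma_k\le C\Bigl(e+\sum_{l<k}m_l^2\Bigr)=O_{\mathbb P}(e+\lambda_n),\qquad \sigma_k=o_{\mathbb P}(\alpha).
$$
Then (S.2) gives $\max_k\|\theta^k\|=o_{\mathbb P}(\alpha)$. Hoeffding's inequality bounds each conditional probability of $\|\zeta_j\|>\log n$ by $C\exp(-c\log^2n)$, and there are $O(n^2)$ inner steps. The run therefore survives with probability tending to one.

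*Averaging.* Write $\bar\epsilon_k=\bar x_{kT+T}-\bar x_{kT}$. Let $f_k$ be either
$$
\tfrac12\bigl(\bar\epsilon_k\bar\epsilon_k^\top+\bar\epsilon_k\bar x_{kT}^\top-\bar x_{kT}\bar\epsilon_k^\top\bigr)\qquad\text{or}\qquad \varphi_{\eta^2\Sigma}(\mathsf A\bar x_{kT+T-1}).
$$
The $\bar\zeta_j$ are i.i.d., centered and asymptotically $\mathcal N_d(0,\Sigma)$, with bounded fourth moments. So $\bar x_j\rightsquigarrow\mathcal N_d(0,\Omega)$ as $j,n\to\infty$, with convergence of covariances. The limit of $\mathbb E\bar x_{kT+T}\bar x_{kT}^\top$ is $\mathsf A^{T_*}\Omega$. Hence $\mathbb Ef_k\to\Lambda_*$ in the first case. In the second case $\mathbb Ef_k\to\varphi_\Omega(0)$, because $\Omega=\mathsf A\Omega\mathsf A+\eta^2\Sigma$.

For $l<k$, deleting the innovations of iterations $0,\ldots,l$ changes $f_k$ by $O(q^{k-l})$ in $L^2$ and makes it independent of $f_l$. The covariances are therefore summable, and partial sums have variance $O(N)$. Apply Chebyshev's inequality on a grid of spacing $\varepsilon N$. Between grid points, Cauchy–Schwarz bounds the increments by $\sqrt\varepsilon\,O_{\mathbb P}(N)$. Letting $\varepsilon\downarrow0$ gives

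$$
\max_{k\le t_0N}\Bigl\|\sum_{l<k}f_l-k\bar f\Bigr\|=o_{\mathbb P}(N),\tag{S.12}
$$

where $\bar f$ is the limiting mean. Combine (S.3), (S.11) and (S.12) by Cauchy–Schwarz, noting that $Ns^2=\lambda_n$. This yields

$$
\max_{k\le t_0N}\|\Lambda_k-(k/B)\Lambda_*\|=o_{\mathbb P}(\lambda_n+n^{-1/4}).\tag{S.13}
$$

*Small-ball probabilities.* We claim that, given the past of a live run and uniformly in $u\in\mathbb R^d$,

$$
\mathbb P\bigl\{\|\eta J\zeta_j-u\|\le(1+O(\alpha))\rho\bigr\}=\omega_d\rho^d\{\varphi_{\eta^2J\Sigma J}(u)+o(1)\}.\tag{S.14}
$$

Let $\chi$ be the characteristic function of one centered batch summand. If $f$ is continuous and integrable and $\hat f$ has compact support, Fourier inversion gives
$$
\rho^{-d}\,\mathbb Ef\Bigl(\frac{\eta J\zeta_j-u}{\rho}\Bigr)=(2\pi)^{-d}\int\hat f(\rho v)\exp(-iv^\top u)\,\chi(\eta sJv)^B\,dv.
$$
On the support of the integrand, the argument of $\chi$ is $O(1/(B\delta_n))$.

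Where that argument is below a small constant, the expansion $\chi(t)=1-\frac12t^\top\Sigma t+O(\alpha\|t\|^2+\|t\|^3)$ shows that $\chi^B$ converges to the Gaussian characteristic function and is dominated by $\exp(-c\|v\|^2)$. For $d\ge2$, this region is eventually the whole support.

For $d=1$, on the remaining region,
$$
|\chi(t)|\le|P_0\exp\{itD(0)\}|+n^{-1/4}+C\alpha/(B\delta_n)\le1-c.
$$
Here we used that the condition in Assumption 4.3 bounds the first term away from one outside every neighborhood of zero. This region contributes $O(\rho^{-1}\exp(-cB))=o(1)$. In both cases the normalized expectation equals $\varphi_{\eta^2J\Sigma J}(u)\int f+o(1)$.

It remains to sandwich the indicator of the unit ball between two such functions. Let $\kappa$ be a Schwartz probability density with compactly supported Fourier transform, and let $\kappa_h$ be its rescaling to width $h$. For $\varepsilon>0$ and small $h$, a minorant and a majorant are
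$$
\mathbf 1_{\{\|\cdot\|\le1-\varepsilon\}}*\kappa_h-\varepsilon\,(1+\|\cdot\|)^{-d-1}*\kappa,\qquad (1+\varepsilon)\,\mathbf 1_{\{\|\cdot\|\le1+\varepsilon\}}*\kappa_h.
$$
Their integrals differ by $O(\varepsilon)$. The argument is unchanged when $\rho$ is multiplied by $1+O(\alpha)$, which proves (S.14).

*The stopping time.* Let $\mathcal F_k$ be generated by all batches before the last batch of iteration $k$. Let $I_k$ indicate that the run is alive at that moment and that $r^{k+1}\le\delta_n$. Put $h_k=\mathbb E(I_k\mid\mathcal F_k)$.

On a live run, $\epsilon^k=\epsilon_\circ-\eta s\zeta_{kT+T-1}$ with $\epsilon_\circ$ measurable with respect to $\mathcal F_k$. The map $\epsilon\mapsto g(F(\theta^k,\epsilon))$ has Jacobian $J+O(\alpha)$ on the ball of radius $\alpha$, and its value at zero is $o(\alpha)$. By the contraction principle it has a zero $\epsilon_*=-x^k+O(\alpha\|x^k\|)$ in that ball. Outside an event of conditional probability $o(\rho^d)$,
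$$
r^{k+1}=(1+O(\alpha))\,\|J(\epsilon^k-\epsilon_*)\|.
$$
By (S.14),
$$
h_k=\frac{\omega_d\rho^d}{\det J}\Bigl\{\varphi_{\eta^2\Sigma}\Bigl(\frac{\epsilon_\circ-\epsilon_*}{s}\Bigr)+o(1)\Bigr\}\le\frac CN.
$$

By (S.10) and (S.11), the argument of the density differs from $\mathsf A\bar x_{kT+T-1}$ by $O(\alpha+q^ke/s)$ in $L^2$. This is $O(\alpha)$ for all but $O(\log n)$ indices. The density is bounded and Lipschitz, so (S.12) gives $\sum_kh_k\to t_0$ in probability, the sum running over the horizon.

Successive conditioning shows that $\mathbb E\prod_k(1-I_k)/(1-h_k)=1$. The factor $\prod_k(1-h_k)^{-1}$ is bounded and tends to $\exp(t_0)$ in probability. Since $r^0>\delta_n$ and the run survives with probability tending to one,
$$
\mathbb P(K>t_0N\mid O_1,\ldots,O_n)\to\exp(-t_0).
$$
The limit does not depend on the sample, which gives the joint convergence and the independence.

On $\{K\le t_0N\}$, the localization bounds make the right side of (4) equal to $o_{\mathbb P}(n^{-1/2}+\lambda_n^2)$. By (S.13), $b(\Lambda_K)$ equals $(K/B)^2b_*$ to the same order. Letting $t_0\to\infty$ proves (5). ∎

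### S.2.6 Proof of Corollary 4.2

Parts 2 and 3 follow from Theorem 4.4. By (5), $\sqrt n$ times the left side of (1) equals
$$
(n^{1/4}\lambda_n)^2\bigl\{(K/N)^2b_*+o_{\mathbb P}(1)\bigr\}+o_{\mathbb P}(1).
$$
Since $E>0$ almost surely, this tends to zero exactly when $n^{1/4}\lambda_n\to0$. That proves part 1.

For part 4, we show that whenever $\lambda_n$ has a sufficiently small positive limit,
$$
\liminf_n\ \mathbb P\bigl\{K<\infty,\ \|\Psi(p^K)-\Psi(p_0)\|\ge\lambda_n^2\|b_*\|\bigr\}\ge\tfrac14.
$$
Otherwise, a diagonal choice gives sample sizes and batch sizes along which $\lambda_n\to0$, $n^{1/4}\lambda_n\to\infty$, and the probability stays below $1/4$. Along this sequence $B\le n^{(2d+1)/(2d+4)+o(1)}$, so Assumption 4.3 holds because $d\ge2$. By part 3 the probability tends to $\mathbb P(E\ge1)=\exp(-1)>1/4$, a contradiction. ∎
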